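\documentclass[11pt,reqno,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Csp}{\mathbb{C}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Lag}{\mathrm{Lag}}
\newcommand{\sca}[2]{\langle #1 | #2\rangle}
\newcommand{\Sp}{\mathcal{S}^+}
\newcommand{\Sad}{\mathcal{S}^{\alpha,\delta}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\ii}{\mathbf{i}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Lower bounds for the damped Newton algorithm]{Exponential lower bounds for the damped Newton algorithm for Generated Jacobian Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

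\begin{document}

\begin{abstract}
Gallou\"et, M\'erigot and Thibert proved that a damped Newton algorithm converges linearly for semi-discrete generated Jacobian equations, at a rate obtained by compactness. We show that this rate can be exponentially small in the number $N$ of target points. For the near-field parallel reflector problem with uniform source and target, we construct a spiral-shaped polygonal aperture, depending on $N$, and an open set of initial points from which the $\ell^1$ error stays above $1/20$ during $e^{cN}$ iterations. This holds for every normalization of the Newton direction, and for all step sizes that keep the masses of the cells positive and do not increase the Euclidean error. On a class of polynomially non-degenerate instances containing this example, we prove that $3^NN^{O(1)}\log(2/\epsilon)$ iterations suffice to reach the error $\epsilon$. We also construct generating functions, depending on $N$, and initial points for which no choice of step sizes keeping the iterates admissible halves the error in fewer than $c\,e^{c\sqrt N}$ iterations.
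\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the worst-case complexity of Newton's method for \emph{generated Jacobian equations}. These equations, due to Trudinger~\cite{Tru}, extend optimal transport so as to include the near-field problems of non-imaging optics. In the semi-discrete case, the data are a probability density $\mu$ on a set $X$, a probability vector $\nu$ on points $y_1,\dots,y_N$ and a generating function $G(x,y,v)$. A vector $\psi\in\R^N$ divides $X$ into Laguerre cells, according to which of the numbers $G(x,y_i,\psi_i)$ is the largest. One looks for $\psi$ such that the vector $H(\psi)$ of the masses of these cells equals $\nu$.

\subsection*{Algorithms for semi-discrete equations.}
A first family of methods goes back to Oliker and Prussner~\cite{OP} and changes one coordinate of $\psi$ at a time. It was adapted to near-field problems in \cite{AG,GM}. The number of steps needed to reach an error $\epsilon$ is polynomial in $N$, in $1/\epsilon$ and in a Lipschitz constant of $H$, but these methods are slow in practice.

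Damped Newton methods are much faster in experiments. Their global linear convergence was proved by Kitagawa, M\'erigot and Thibert~\cite{KMT} for optimal transport, and by Gallou\"et, M\'erigot and Thibert~\cite{GMT} for generated Jacobian equations. The main theorem of \cite{GMT} provides $\tau^*>0$ such that the iterates satisfy
\begin{equation}\label{eq:rate}
\|H(\psi^k)-\nu\|\le(1-\tau^*/2)^k\,\|H(\psi^0)-\nu\|.
\end{equation}
The number $\tau^*$ comes from a compactness argument. For optimal transport, it is observed in \cite[Remark 1.3]{KMT} that the proven rate deteriorates as $N$ grows. A recent method for the continuous equation, with a local convergence theory, is given in \cite{ZZ}. We are not aware of any lower bound on the number of iterations of the algorithms of \cite{KMT,GMT}.

\subsection*{Lower bounds.}
As stressed in \cite{GMT}, the matrix $\D H$ is not symmetric for a general generating function, and its kernel is spanned by a positive vector that need not be constant. We show that this difference with optimal transport changes the complexity of the algorithm from polynomial to exponential.

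The main example concerns the near-field parallel reflector, which is the application treated in \cite{GMT}. Both measures are uniform, and all the geometric non-degeneracy parameters are polynomial in $N$. Initially, each cell has its prescribed mass up to a factor $3$. Nevertheless,
\[
\|H(\psi^k)-\nu\|_1\ge 1/20\qquad\text{for all }k\le e^{cN}
\]
(Theorem~\ref{th:lower}). One cannot avoid this by fixing another coordinate of $\psi$, by using a pseudo-inverse, or by an exact line search. In the other direction, we prove \eqref{eq:rate} with $\tau^*=3^{-N}N^{-O(1)}$ for all instances with the same kind of non-degeneracy (Theorem~\ref{th:upper}). The worst case in this class is therefore $e^{\Theta(N)}$. For quadratic optimal transport between the same measures, the number of iterations is polynomial (Remark~\ref{rem:OT}).

Theorem~\ref{th:lower} assumes that the error does not increase along the iterations, and one may hope that a better damping strategy would be polynomial. This is false for general generating functions. Theorem~\ref{th:any} gives equations on the unit square, with polynomially bounded data, for which \emph{every} sequence of step sizes that keeps the iterates in the admissible set of \cite{GMT} needs $c\,e^{c\sqrt N}$ steps to halve the error.

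These are worst-case results, and the constants $c$ are small. In Theorem~\ref{th:lower}, the aperture is a thin spiral that depends on $N$, and the initial points lie in a prescribed box of inverse polynomial size. We prove no lower bound for the reflector problem on a fixed convex aperture, nor for the constant initialization used in the experiments of \cite{GMT}. In Theorem~\ref{th:any}, the generating function and the initial point depend on $N$, and the cells need not be connected.

\subsection*{Related constructions.}
For general nonlinear systems, it is classical that a line search on the residual behaves badly near singular Jacobians \cite{Pow}, and other damping strategies were designed for ill-conditioned problems \cite{Deu,AO}. Slow examples for Newton's method are known in optimization \cite{CGT} and for monotone polynomial systems \cite{EKL}. Our task is to produce such a behavior with the masses of Laguerre cells, whose Jacobian never drops rank on the admissible set. The network of Section~\ref{sec:any} is in the spirit of the parametric flow problems with exponentially many breakpoints of \cite{Zad,KW}. It also uses the classical device of doubling the variables to embed a system into a monotone one.

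In Section~\ref{sec:setting} we recall the equation and the algorithm. Section~\ref{sec:any} treats arbitrary step sizes. Section~\ref{sec:reflector}, which can be read independently of Section~\ref{sec:any}, treats the reflector problem.

\section{Semi-discrete generated Jacobian equation}\label{sec:setting}

Let $\Omega\subset\R^2$ be a bounded open set and let $X\subset\Omega$ be a compact polygonal set with connected interior. Throughout the paper, $\mu$ is the uniform probability measure on $X$, and $\rho$ is its density. Let $Y=\{y_1,\dots,y_N\}$, and let $\nu$ be a probability vector with positive entries. Given an open interval $I$ and $G:\Omega\times Y\times I\to\R$, we write $G_i(x,v)=G(x,y_i,v)$. For $\psi\in I^N$ we set
\begin{align*}
\Lag_i(\psi)&=\{x\in\Omega\mid \forall j,\ G_i(x,\psi_i)\ge G_j(x,\psi_j)\},\qquad H_i(\psi)=\mu(\Lag_i(\psi)),\\
\Gamma_{ij}(\psi)&=\{x\in\Omega\mid G_i(x,\psi_i)=G_j(x,\psi_j)\}.
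\end{align*}
The equation to be solved is $H(\psi)=\nu$.

\medskip
\noindent\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_1,\|\cdot\|_\infty$ are the $\ell^1$ and $\ell^\infty$ norms. The letters $c,C$ denote positive constants independent of $N$, which may change from line to line. We write $a\asymp b$ when $cb\le a\le Cb$.

\begin{definition}[Standard problem]
We call the problem \emph{standard} if it satisfies the following assumptions of \cite{GMT}.
\begin{itemize}
\item (Reg) Each $G_i$ is $\mathcal C^2$, and $\nabla_xG_i$ is bounded on $\Omega\times J$ for compact $J\subset I$.
\item (Mono) $\partial_vG_i<0$.
\item (Twist) For each $x$, the map $(i,v)\mapsto(G_i(x,v),\nabla_xG_i(x,v))$ is injective.
\item (UC) $G_i(\cdot,v)\to+\infty$ uniformly as $v\to\inf I$.
\item (Gen) For all $\psi$ and distinct $i,j,k$, the sets $\Gamma_{ij}(\psi)\cap\Gamma_{ik}(\psi)$ and $\Gamma_{ij}(\psi)\cap\partial X$ have zero length.
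\end{itemize}
\end{definition}

The admissible sets are
\[
\Sp=\{\psi\in I^N\mid \forall i,\ H_i(\psi)>0\},\qquad
\Sad=\{\psi\in I^N\mid\psi_1=\alpha,\ \forall i,\ H_i(\psi)\ge\delta\}.
\]

\begin{proposition}[{\cite[Section 3]{GMT}}]\label{prop:GMT}
For a standard problem, $H$ is $\mathcal C^1$, the columns of $\D H$ have zero sum, and for $i\ne j$,
\begin{equation}\label{eq:DH}
\frac{\partial H_j}{\partial\psi_i}(\psi)=\int_{\Lag_i(\psi)\cap\Lag_j(\psi)}
\frac{\rho(x)\,|\partial_vG_i(x,\psi_i)|}{\|\nabla_xG_i(x,\psi_i)-\nabla_xG_j(x,\psi_j)\|}\,d\mathcal H^1(x).
\end{equation}
For $\psi\in\Sp$, the system $\D H(\psi)u=H(\psi)-\nu$, $u_1=0$, has a unique solution $u(\psi)$.
\end{proposition}

The \emph{damped Newton algorithm} of \cite{GMT} starts from $\psi^0\in\Sad$, where $0<\delta\le\min_i\nu_i/2$. It sets
\begin{equation}\label{eq:newton}
\psi^{k+1}=\psi^k-\tau^ku(\psi^k),
\end{equation}
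with the largest $\tau^k\in\{1,\frac12,\frac14,\dots\}$ such that $\psi^{k+1}\in\Sad$ and
\[
\|H(\psi^{k+1})-\nu\|\le(1-\tau^k/2)\,\|H(\psi^k)-\nu\|.
\]

\section{A lower bound for arbitrary step sizes}\label{sec:any}

The goal of this section is the following theorem, in which the step sizes may be chosen with full knowledge of the problem.

\begin{theorem}[Arbitrary step sizes]\label{th:any}
Let $\theta\in\,]0,1/2]$. There are $c,C>0$ such that for every $n\ge1$ there exist a standard problem with $X=[0,1]^2$, $I=\R$ and $N\le Cn^2$, and a point $\psi^0\in\mathcal S^{0,\delta}$, where $\delta=\theta\min_i\nu_i$, with the following properties.
\begin{itemize}
\item The derivatives of $G_i$ of orders $1,2,3$ are bounded by $CN^3$. One has $|\partial_vG_i|\asymp1$, and $\|\nabla_xG_i(x,v)-\nabla_xG_j(x,v')\|\ge c/N$ for $i\ne j$ and all $x,v,v'$.
\item The numbers $\nu_i$, $H_i(\psi^0)$ and $\|H(\psi^0)-\nu\|$ are all $\asymp1/N$.
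\item Every sequence \eqref{eq:newton} with real step sizes $\tau^k$ that stays in $\mathcal S^{0,\delta}$ satisfies
\[
\|H(\psi^k)-\nu\|\ge\tfrac12\|H(\psi^0)-\nu\|\qquad\text{for all }k\le c\,2^n.
\]
\end{itemize}
\end{theorem}

We first build a network whose equilibrium equations iterate an expanding map of the circle. We then realize this network with Laguerre cells.

\subsection{A network that iterates an expanding map}
Consider
\[
f:\Csp\to\Csp,\qquad f(z)=\tfrac12z^3(5-3|z|^2).
\]
Near the unit circle, $f$ triples the argument and sends the modulus $r$ to $1+O((r-1)^2)$. Homogeneous polynomials of a given degree are spanned by powers of linear forms. Hence $f=Q\circ g\circ P$, where $P:\Csp\to\R^m$ and $Q:\R^m\to\Csp$ are real linear, $g(t)=(g_1(t_1),\dots,g_m(t_m))$, and each $g_j$ is one of $t$, $t+t^3$, $t+t^5$. The map $Q$ is onto.

We modify the $g_j$ for large $|t|$ so that they are smooth and odd, have positive derivative, and equal the identity outside a compact set, while $f=Q\circ g\circ P$ still holds for $|z|\le2$. Let $A=PQ$, fix $B>\max|A_{ij}|$, and let $\eta\in\,]0,1/2]$ be a small constant.

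The network is a graph with a real value at each vertex. We use the same letter for a vertex and for its value. There is a root, and there are vertices $s_{l,j}^\pm$ for $0\le l\le n$ and $p_{l,j}^\pm,q_{l,j}^\pm$ for $1\le l\le n$, where $1\le j\le m$. The vertices $q^\pm_{l,j}$ are called \emph{thin}. The edges and their fluxes are as follows.
\begin{itemize}
\item Each $s_{0,j}^\pm$ is joined to the root. The flux toward the root is $s_{0,j}^\pm$ minus the value of the root.
\item Each triple $(p,q,s)=(p^\pm_{l,j},q^\pm_{l,j},s^\pm_{l,j})$ forms a path. The flux from $p$ to $q$ is $g_j(p)-q$, and the flux from $q$ to $s$ is $q-s$.
\item For all $l\ge1$, all $i,j$ and all signs $\sigma,\sigma'$, a \emph{wire} goes from $s^\sigma_{l-1,j}$ to $p^{\sigma'}_{l,i}$. It is a path with $2l$ edges and new interior vertices $t_1,\dots,t_{2l-1}$. With the convention
\[
t_0=\tfrac12(B+\sigma\sigma'A_{ij})\,s^\sigma_{l-1,j},\qquad t_{2l}=\tfrac1{2m}\,p^{\sigma'}_{l,i},
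\]
the flux through its $k$-th edge is $\eta t_{k-1}-t_k$ if $k\le l$, and $t_{k-1}-\eta t_k$ if $k>l$.
\end{itemize}
This graph is connected, has bounded degrees, and has $N\asymp n^2$ vertices. We number them so that the root is first and the thin vertices are last. For a vector of values $\psi\in\R^N$, let $h_i(\psi)$ be the net flux entering the vertex $i$.

Let $E$ be the set of the vectors $\psi$ such that:
\begin{itemize}
\item $\psi$ is odd under the symmetry of the graph that exchanges the signs, and in particular $\psi_1=0$;
\item $h(\psi)$ vanishes at the interior vertices of the wires and at the $s^\pm_{l,j}$ with $l\ge1$;
\item $h_p(\psi)+h_q(\psi)=0$ for every triple $(p,q,s)$.
\end{itemize}
The functions $g_j$ do not appear in these conditions, so that $E$ is a linear space. For $\psi\in E$, the vector $h(\psi)$ is odd too. We denote by $p_l,q_l,s_l\in\R^m$ the values at the vertices with sign $+$.

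For $\psi\in E$, all the edges of a wire carry the same flux. Computing $t_l$ from both ends, we find that this flux is
\[
\gamma_l(t_0-t_{2l}),\qquad\text{where }\gamma_l=\frac{\eta^l}{2(1+\eta+\dots+\eta^{l-1})},
\]
and that $|t_k|\le|t_0|+|t_{2l}|$. Put $\gamma_{n+1}=0$. After summing over the signs, the wires bring the flux $\gamma_l(As_{l-1}-p_l)$ to $p_l$ and remove the flux $mB\gamma_{l+1}s_l$ from $s_l$. The remaining conditions defining $E$ thus read
\[
p_l=As_{l-1}-a_ls_l,\qquad q_l=(1+b_l)s_l,
\]
where $a_l=mB\gamma_{l+1}/\gamma_l$ and $b_l=mB\gamma_{l+1}$ lie in $[0,mB\eta]$. Consequently $E$ is parametrized by $(s_0,\dots,s_n)$, and $\|\psi\|_\infty\le C\max_l\|s_l\|$. On $E$, the map $h$ is determined by its values at the vertices $s_0$ and $q_l$. These are respectively $-(1+b_0)s_0$ and
\begin{equation}\label{eq:defect}
e_l(\psi):=g(As_{l-1}-a_ls_l)-(1+2b_l)s_l .
\end{equation}
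The $j$-th component of $e_l$ depends on $s_l$ only through $s_{l,j}$, with derivative at most $-1$. Hence $s_{l-1}$ and $e_l$ can be prescribed freely, and they determine $s_l$.

Fix a linear right inverse $Q^+$ of $Q$, let $\ii^2=-1$, and define for $t\in\R$
\[
E_t=\{\psi\in E\mid s_0=Q^+(1+\ii t\sqrt\eta),\ \ \forall l,\ \|e_l(\psi)\|_\infty\le2\eta\}.
\]
Let $\psi^*\in E_0$ and $\psi^0\in E_1$ be the points at which all the $e_l$ vanish.

\begin{lemma}\label{lem:network}
There are $\eta,R,c>0$, independent of $n$, such that every $\psi\in E_t$ with $t\in[0,2]$ satisfies $\|\psi\|_\infty\le R$. If moreover $t\ge1/2$, there is $u\in E$ with
\[
\D h(\psi)u=h(\psi)-h(\psi^*),\qquad\|u\|_\infty\ge c\,2^n,
\]
and whose component $s_0$ equals $Q^+(\ii t\sqrt\eta)$.
\end{lemma}

\begin{proof}
In this proof, the constants in $O(\cdot)$ depend neither on $n$ nor on $\eta$. Let $z_l=Qs_l$, so that $As_l=Pz_l$. Suppose that $|z_{l-1}|\le2$. Replacing $s_l$ by $g(Pz_{l-1})$ in \eqref{eq:defect} gives a vector of size $O(\eta)$. By the monotonicity noted above,
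\[
s_l=g(Pz_{l-1})+O(\eta),\qquad p_l=Pz_{l-1}+O(\eta),\qquad z_l=f(z_{l-1})+O(\eta).
\]
Since $|z_0|=1+O(\eta)$ and $|f(z)|=1+O((|z|-1)^2)$, an induction gives $|z_l|=1+O(\eta)$ uniformly in $l$, when $\eta$ is small. This proves the bound on $\psi$.

For $u=(\dot s_0,\dots,\dot s_n)\in E$, the equation $\D h(\psi)u=h(\psi)-h(\psi^*)$ reduces to $\dot s_0=Q^+(\ii t\sqrt\eta)$ and
\[
\big(1+2b_l+a_l\D g(p_l)\big)\dot s_l=\D g(p_l)A\dot s_{l-1}-e_l(\psi)\qquad(1\le l\le n).
\]
These relations define $u$. The numbers $\dot z_l=Q\dot s_l$ satisfy
\[
\dot z_l=\D f(z_{l-1})\dot z_{l-1}+O\big(\eta(1+|\dot z_{l-1}|)\big).
\]
Write $\dot z_l=z_l(\xi_l+\ii\zeta_l)$ with $\xi_l,\zeta_l$ real. The polar form of $f$ gives
\[
|\xi_l|+|\zeta_l-3\zeta_{l-1}|=O\big(\eta(1+|\xi_{l-1}|+|\zeta_{l-1}|)\big).
\]
We have $\zeta_0\ge\max(|\xi_0|,\sqrt\eta/4)$. If this inequality holds at the index $l-1$, the right-hand side above is $O(\sqrt\eta\,\zeta_{l-1})$, hence at most $\zeta_{l-1}$ for small $\eta$. Then $\zeta_l\ge2\zeta_{l-1}$ and $|\xi_l|\le\zeta_l$. We conclude that $\zeta_n\ge2^n\sqrt\eta/4$.
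\end{proof}

\subsection{Construction of the generating function}
We fix $\eta$ and $R$ as in Lemma~\ref{lem:network}. Regard each path $(p,q,s)$ as a single edge between $p$ and $s$, and choose a walk $i_0,\dots,i_M$ that traverses every edge exactly twice. Then $M\asymp N$. We work with
\[
X=[\tfrac12,M+\tfrac12]\times[-\tfrac12,\tfrac12],\qquad\Omega=\,]\tfrac14,M+\tfrac34[\,\times\,]-1,1[,
\]
and we rescale at the end. The set $Y$ is any set of $N$ points. The $k$-th step of the walk will take place in the \emph{window} $|x_1-k|\le1/4$. The vertices $i_{k-1}$ and $i_k$, and the thin vertex between them if there is one, are called \emph{active} in this window.

We attach a function to each end of the edge traversed at step $k$. For a path $(p,q,s)$, these are $g_j$ at $p$ and the identity at $s$. Any other edge has a flux $a\psi_i-b\psi_{i'}$ from $i$ to $i'$, with $a,b>0$. We then take $v\mapsto2av$ at $i$ and $v\mapsto2bv$ at $i'$. We modify these two functions outside $[-R-1,R+1]$ so that they are smooth, have positive derivative and equal the identity outside a compact set.

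Call $g_k^-$ and $g_k^+$ the functions attached to $i_{k-1}$ and $i_k$. They belong to a finite list that is independent of $n$. Set
\[
C_0=R+1+\sup_{k,\pm,v}|g_k^\pm(v)-v|,\qquad L=20C_0,\qquad\kappa=\frac{\theta\eta}{4N},
\]
and
\[
\Phi_i^k(x_1,v)=\begin{cases}
-L(x_1-k)-g_k^-(v)&\text{if }i=i_{k-1},\\
L(x_1-k)-g_k^+(v)&\text{if }i=i_k,\\
\eta/2-v&\text{if $i$ is thin and active in the window $k$},\\
-2L-v&\text{if $i$ is any other thin vertex},\\
-L-v&\text{otherwise.}
\end{cases}
\]

Let $(\chi_k)_{1\le k\le M}$ be a $\mathcal C^3$ partition of unity on $]\frac14,M+\frac34[$, with uniformly bounded derivatives. We require that $\chi_k$ is piecewise polynomial of degree at most $7$, equals $1$ in the window $k$, and vanishes for $|x_1-k|\ge3/4$. Let $\omega_i(x_1)$ be zero in the windows where $i$ is active. On each remaining interval $]a,b[$ of $]0,M+1[$, let
\[
\omega_i(x_1)=\left(\frac{(x_1-a)(b-x_1)}{(b-a)^2}\right)^{i+4}.
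\]
The generating function is
\[
G_i(x,v)=\sum_{k=1}^M\chi_k(x_1)\Phi_i^k(x_1,v)+\kappa\,i\,x_2+\kappa\,\omega_i(x_1).
\]
The last two terms are there to ensure (Twist) and (Gen). On $X$, their sum is at most $\kappa N$ in absolute value.

\begin{lemma}\label{lem:real}
This problem is standard, and it has the following properties.
\begin{enumerate}
\item If $\psi\in\Sp$ and $\psi_1=0$, then $\|\psi\|_\infty\le6L$, and $h_q(\psi)\ge-2\eta$ for every thin vertex $q$.
\item Let $\|\psi\|_\infty\le R$. Then $1/(4M)\le H_i(\psi)\le C/M$ if $i$ is not thin. If $\eta+h_q(\psi)>\kappa N$ for every thin vertex $q$, then
\begin{equation}\label{eq:model}
H=H(0)+\frac2{LM}\,h\quad\text{near }\psi,\qquad\text{and }H_q(0)=\frac{2\eta}{LM}.
\end{equation}
Otherwise, $H_q(\psi)\le\theta\eta/(LM)$ for some thin vertex $q$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1. The problem is standard.} The derivatives of $G_i$ of orders $1,2,3$ are bounded by $C$, one has $-\partial_vG_i\asymp1$, and $|G_i(x,v)+v|\le3L$. This gives (Reg), (Mono) and (UC). Since $\partial_{x_2}G_i=\kappa i$, we also get (Twist).

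For fixed $\psi$, write $G_i(x,\psi_i)=P_i(x_1)+\kappa ix_2$, where $P_i$ is piecewise polynomial. Each $\Gamma_{ij}$ meets a vertical line at most once. To prove (Gen), it is enough to show that for distinct $i,j,l$ the functions
\[
P_i-P_j\qquad\text{and}\qquad(l-j)P_i+(i-l)P_j+(j-i)P_l
\]
are not constant on any interval. Outside the windows where $i$ is active, the pieces of $P_i$ have degree exactly $2i+8$. Inside these windows they are affine. By comparing degrees, we are reduced to a window in which all the vertices involved are active. There, their slopes are distinct elements of $\{-L,0,L\}$, which settles the first function. For the second one we may assume that $l$ is the thin vertex. The slope is then $\pm L(i+j-2l)$, which is nonzero because $l>i,j$.

\medskip
\noindent\textbf{Step 2. Proof of (1).} The bound on $\psi$ follows from $|G_i+v|\le3L$. For a triple $(p,q,s)$, we have $h_q(\psi)=g_j(\psi_p)-2\psi_q+\psi_s$. For every $k$ and $|x_1-k|\le3/4$,
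\[
2\Phi_q^k(x_1,\psi_q)-\Phi_p^k(x_1,\psi_p)-\Phi_s^k(x_1,\psi_s)\le\eta+h_q(\psi).
\]
Indeed, this is an equality if $q$ is active in the window $k$. If not, the left-hand side is at most $-2L+3C_0+h_q(\psi)$. Therefore $2G_q-G_p-G_s\le\eta+h_q(\psi)+4\kappa N$ on $X$. The left-hand side is nonnegative on $\Lag_q(\psi)$, and $4\kappa N\le\eta$.

\medskip
\noindent\textbf{Step 3. Proof of (2).} Let $\|\psi\|_\infty\le R+1$. On $X$, each $G_i(\cdot,\psi_i)$ is within $2C_0=L/10$ of the function obtained by keeping only the terms that contain $L$. In the gap that follows the window $k$, this function is at least $L/4$ for $i=i_k$ and nonpositive for all other $i$. The gap thus belongs to the cell $i_k$, and similarly the first gap belongs to the cell $i_0$. For the same reason, only the active vertices can be maximal in a window. Since the degrees of the graph are bounded, this gives the bounds on $H_i$.

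In a window, the active functions are affine in $x$. For an edge with flux $a\psi_i-b\psi_{i'}$, traversed from $i$ to $i'$, the interface is the line
\[
L(x_1-k)=b\psi_{i'}-a\psi_i+\kappa(i-i')x_2/2 .
\]
For a triple traversed from $p$ to $s$, the lines $\Gamma_{pq}$ and $\Gamma_{qs}$ are
\begin{align*}
L(x_1-k)&=-\eta/2+\psi_q-g_j(\psi_p)+\kappa(p-q)x_2,\\
L(x_1-k)&=\eta/2+\psi_s-\psi_q+\kappa(q-s)x_2,
\end{align*}
where $p,q,s$ denote the numbers of the vertices. The other direction is symmetric. All these lines stay inside the window.

At the height $x_2$, the width of the cell $q$ is the positive part of
\[
\big(\eta+h_q(\psi)+\kappa(2q-p-s)x_2\big)/L,\qquad\text{where }|\kappa(2q-p-s)x_2|\le\kappa N.
\]
If $\eta+h_q(\psi)\le\kappa N$, we get $H_q(\psi)\le4\kappa N/(LM)=\theta\eta/(LM)$. If $\eta+h_q(\psi)>\kappa N$ for all thin $q$, the lines do not cross in $X$. The terms in $x_2$ have mean zero, so that each interface transfers an area equal to the flux divided by $L$. Each edge is traversed twice and $X$ has area $M$, which gives \eqref{eq:model}.
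\end{proof}

\subsection{Proof of Theorem~\ref{th:any}}
Let $\nu=H(\psi^*)$. Formula \eqref{eq:model} holds at $\psi^*$ and at $\psi^0$. Thus $\min_i\nu_i=2\eta/(LM)$ and $\psi^0\in\mathcal S^{0,\delta}$, where $\delta=2\theta\eta/(LM)$. The vector $H(\psi^0)-\nu$ is supported on the vertices $s^\pm_{0,j}$, and its norm is $\asymp1/N$. By Lemma~\ref{lem:real}(2), formula \eqref{eq:model} holds near every point of $\mathcal S^{0,\delta}$ with $\|\psi\|_\infty\le R$.

Let $(\psi^k)$ be a sequence as in the statement, and put $t_k=\prod_{l<k}(1-\tau^l)$. Suppose that $\psi^k\in E_{t_k}$ and $t_k\in[1/2,3/2]$. By \eqref{eq:model} and the uniqueness in Proposition~\ref{prop:GMT}, $u(\psi^k)$ is the vector given by Lemma~\ref{lem:network}. Hence $\psi^{k+1}\in E$, and its component $s_0$ is $Q^+(1+\ii t_{k+1}\sqrt\eta)$.

We apply Lemma~\ref{lem:real}(1) to $\psi^{k+1}$. The values of $h$ at $q^+_{l,j}$ and $q^-_{l,j}$ are opposite, and both are at least $-2\eta$. Therefore $\psi^{k+1}\in E_{t_{k+1}}$. The same lemma gives $|\tau^k|\,\|u(\psi^k)\|_\infty\le12L$, so that $|\tau^k|\le C2^{-n}$.

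By induction, $\psi^k\in E_{t_k}$ and $|t_k-1|\le1/2$ for all $k\le c\,2^n$. At the vertices $s_{0,j}^\pm$, the vector $H(\psi^k)-\nu$ equals $t_k(H(\psi^0)-\nu)$, which proves the lower bound on the error. Finally, an affine change of variables that contracts $x_1$ by the factor $M$ maps $X$ to the unit square. It leaves $H$ unchanged and gives the stated bounds on $G$. \qed

\begin{remark}[Length of the Newton path]
The points $\psi(t)\in E_t$ at which all the $e_l$ vanish satisfy $H(\psi(t))=\nu+t(H(\psi^0)-\nu)$ for $t\in[0,1]$. They form the trajectory of the continuous Newton method. By Lemma~\ref{lem:network}, this curve has length at least $c\,2^n$, although it stays in $[-R,R]^N$.
\end{remark}

\section{The Near Field Parallel Reflector problem}\label{sec:reflector}

A vertical beam leaves the aperture $X$, and a mirror must send a fraction $\nu_i$ of the light to the point $y_i$, which lies in the plane of $X$. The mirror is the upper envelope of paraboloids with foci $y_i$, and the generating function is
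\[
G(x,y,v)=\frac1{2v}-\frac v2\|x-y\|^2 .
\]
We take $X$ and $Y$ in the disc of center $0$ and radius $4$. We let $\Omega$ be the open disc of radius $5$, and $I=\,]0,1/10[$. Newton steps are taken in the variable $v$. With $w=1/v$ and $h=G(x,y,v)>0$, direct computations give
\begin{equation}\label{eq:ident}
w=h+\sqrt{h^2+\|x-y\|^2},\quad
-\partial_vG=\frac{w^2+\|x-y\|^2}2=w(w-h),\quad
\partial_v^2G=w^3 .
\end{equation}

\begin{lemma}\label{lem:lip}
If $\psi\in\Sp$, then $|\psi_i-\psi_l|\le|1/\psi_i-1/\psi_l|\le\|y_i-y_l\|$ for all $i,l$.
\end{lemma}

\begin{proof}
Let $x\in\Lag_i(\psi)$ and $h=G_i(x,\psi_i)\ge G_l(x,\psi_l)$. By \eqref{eq:ident} and the triangle inequality,
$1/\psi_l\le h+\sqrt{h^2+\|x-y_l\|^2}\le1/\psi_i+\|y_i-y_l\|$. The first inequality holds because $\psi_i\psi_l\le1$.
\end{proof}

\subsection{Statement of the results}
We use the following quantitative form of the assumptions of \cite[Section 4]{GMT}.

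\begin{definition}[Regular pair]
Let $K\ge N\ge3$. The pair $(X,Y)$ is \emph{$K$-regular} if:
\begin{itemize}
\item $X$ is a union of at most $K$ closed squares, each of area at least $1/K$;
\item the graph that joins two of these squares when their intersection has area at least $1/K$ is connected;
\item any three points of $Y$ form a triangle of area at least $1/K$;
\item $|\sca{y_i-y_l}{e}|\ge1/K$ for $i\ne l$ and every unit vector $e$ parallel to a side of one of the squares.
\end{itemize}
\end{definition}

By \cite[Section 4]{GMT}, the problem is standard when $v\|x-y\|$ stays below $1$, no three points of $Y$ are aligned, and $\partial X$ contains no circular arc and no piece of a bisector of two points of $Y$. This covers all regular pairs.

\begin{definition}[Monotone Newton sequence]
A sequence $(\psi^k)$ in $\Sp$ is a \emph{monotone Newton sequence} if $\|H(\psi^k)-\nu\|$ is nonincreasing and if, for some real numbers $\tau^k$,
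\[
\D H(\psi^k)(\psi^{k+1}-\psi^k)=-\tau^k(H(\psi^k)-\nu).
\]
\end{definition}

No coordinate is fixed in this definition, so that any element of $\ker\D H(\psi^k)$ may be added to the step. The iterates of the damped Newton algorithm form a monotone Newton sequence.

\begin{theorem}[Exponential lower bound]\label{th:lower}
For every sufficiently small $\alpha>0$, there is $c>0$ with the following property. For every large $N\equiv1\pmod3$, there exist an $N^{23}$-regular pair $(X,Y)$ and a point $\bar\psi$ with $\bar\psi_1=\alpha$ such that, for $\nu_i=1/N$ and for all $\psi^0$ with $\|\psi^0-\bar\psi\|_\infty\le N^{-11}$:
\begin{itemize}
\item $1/(3N)\le H_i(\psi^0)\le2/N$ for all $i$;
\item every monotone Newton sequence starting from $\psi^0$ satisfies
\[
\|\psi^k-\psi^0\|_\infty\le e^{-cN}\quad\text{and}\quad\|H(\psi^k)-\nu\|_1\ge\frac1{20}\qquad\text{for all }k\le e^{cN}.
\]
\end{itemize}
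\end{theorem}

\begin{theorem}[Exponential upper bound]\label{th:upper}
Let $0<\alpha\le1/100$, let $(X,Y)$ be $K$-regular, and let $1/K\le\delta\le\min_i\nu_i/2$. From any $\psi^0\in\Sad$, the damped Newton algorithm satisfies \eqref{eq:rate} with $\tau^*=3^{-N}K^{-C}$, where $C$ depends only on $\alpha$.
\end{theorem}

Fix a small $\alpha$, and take $\nu$ uniform and $\delta=1/(3N)$. Over all $N^{23}$-regular pairs and all initial points, the largest number of iterations needed to reach $\|H-\nu\|\le1/N$ is then $e^{\Theta(N)}$, for $N\equiv1\pmod3$.

The idea of the lower bound is the following. The cells form a chain along a spiral. Over each turn, the kernel vector of $\D H$ is multiplied by a factor that is smaller than $1$ in the first half of the spiral and larger than $1$ in the second half. A Newton step is then exponentially large, relative to $\tau$, near at least one end of the chain. At second order, such a step shrinks the end cell, which is already too small.

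\subsection{A reflector made of five paraboloids}\label{sec:coarse}
Let $d_j=(\cos\frac{2\pi j}3,\sin\frac{2\pi j}3)$ for $j\in\mathbb Z/3\mathbb Z$. We consider five \emph{coarse} paraboloids $\bar G_j=G(\cdot,\bar y_j,1/w_j)$, with $w_j=W+\varphi_j/W$ and
\[
\begin{array}{c|ccccc}
j&0&1&2&\inn&\out\\\hline
\bar y_j&2d_0&d_0+d_1&d_0+d_2&d_0&3d_0\\
\varphi_j&4&1&1&3/2&5
\end{array}
\]
The large parameter $W$ is defined by $w_\inn=1/\alpha$. As $W\to\infty$, the functions $W\bar G_j-W^2/2+\|x\|^2/2-\sca{x}{d_0}$ converge on $\overline\Omega$, with all their derivatives, to
\[
\ell_j=\sca{x}{d_j}\quad(j=0,1,2),\qquad\ell_\inn=1/4,\qquad\ell_\out=2\sca{x}{d_0}-2 .
\]
For $s\in[2,3]$ and $j\in\mathbb Z/3\mathbb Z$, let $x_j(s)$ be the point of norm $s$, close to $s(d_j+d_{j+1})$, at which $\bar G_j=\bar G_{j+1}$. Let $x_\inn\in\R d_2$ be the point close to $d_2/4$ at which $\bar G_\inn=\bar G_2$. Let $x_\out\in\R d_0$ be the point close to $2d_0$ at which $\bar G_0=\bar G_\out$. For $t\in[0,1]$, put
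\[
P_0(t)=x_0(9/4+t/2),\qquad P_1(t)=x_1(2+t),\qquad P_2(t)=x_2(2+t).
\]

We also use the usual charts attached to a generating function (see \cite{Tru,GK}), which are here
\[
\xi_j(x)=\frac{x-\bar y_j}{m_j(x)},\qquad m_j(x)=1+\frac{\|x-\bar y_j\|^2}{w_j^2}.
\]
They converge smoothly to translations as $W\to\infty$, and
\begin{equation}\label{eq:variation}
G\Big(x,\bar y_j+\dot y,\frac1{w_j}+\dot v\Big)=\bar G_j(x)+m_j(x)\Big(\frac{\sca{\xi_j(x)}{\dot y}}{w_j}-\frac{w_j^2}2\dot v\Big)+O(\|\dot y\|^2+\dot v^2).
\end{equation}

An \emph{arc of type $j$} is one of the following curves. For $j\in\mathbb Z/3\mathbb Z$, it is a curve from some $P_{j-1}(t)$ to some $P_j(t')$ whose image by $\xi_j$ is a segment. An arc of type $2$ may also start at $x_\inn$, and an arc of type $0$ may also end at $x_\out$. The arc of type $\inn$ is $[0,x_\inn]$, and the arc of type $\out$ is $[x_\out,3d_0]$.

Finally, let $\phi_{j,t}$ be the affine function of $\xi_j(x)$, with unit gradient in the variable $\xi_j$, that vanishes at $P_{j-1}(t)$ and $P_j(t)$ and is negative at $x=0$.

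\begin{lemma}\label{lem:coarse}
For every large enough $W$, there is $c>0$ such that the following holds.
\begin{enumerate}
\item At each of the points $P_j(t),x_\inn,x_\out$, two coarse paraboloids are equal, their gradients differ by at least $c$, and the other three are lower by at least $c$.
\item On an arc of type $j$, for $j'\ne j$, the function $\bar G_j-\bar G_{j'}$ is at least $c$ times the distance to the nearest end of the arc.
\item The functions $\phi_{j,t}\circ P_{j-1}$ and $\phi_{j,t}\circ P_j$ have derivative at least $c$. Moreover $\phi_{2,t}(x_\inn)\le-c$ and $\phi_{0,t}(x_\out)\ge c$.
\item The smooth function $V$ on $[0,1]$ defined by $V(1/2)=0$ and
\[
V'(t)=\frac13\sum_{j\in\mathbb Z/3\mathbb Z}\log\frac{\partial_vG(P_j(t),\bar y_j,1/w_j)}{\partial_vG(P_j(t),\bar y_{j+1},1/w_{j+1})}
\]
satisfies $V'<0$ on $[0,1/2[$ and $V'>0$ on $]1/2,1]$.
\end{enumerate}
\end{lemma}

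\begin{proof}
In the limit $W=\infty$, the arcs are segments, the $P_j$ move outward along three rays, and (1) and (3) are read from the formulas for $\ell_j$. Along a limit arc of type $j$, the function $\ell_j-\ell_{j'}$ is affine and nonnegative, and it vanishes at one end at most. If it vanishes at an end, so does $\bar G_j-\bar G_{j'}$ for finite $W$. Properties (1)--(3) therefore persist for large $W$, by $\mathcal C^1$ convergence and compactness.

For (4), let $h(s)=\bar G_0(x_0(s))$. The function $\|x_0(s)-\bar y_0\|^2$ converges in $\mathcal C^1$ to $s^2-2s+4$, so that $h'<0$ on $[2,3]$. Since $w_0>w_1$, the function
\[
\Theta(s)=\log\frac{w_0(w_0-h(s))}{w_1(w_1-h(s))}
\]
is strictly decreasing. We have $w_1=w_2$, and $x_2(s)$ is the mirror image of $x_0(s)$ in the axis $\R d_0$. By \eqref{eq:ident}, the three terms of the sum are $\Theta(9/4+t/2)$, $0$ and $-\Theta(2+t)$. Their sum has the sign of $t-1/2$.
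\end{proof}

From now on $W$ is fixed, the constants may depend on it, and $N$ is large.

\subsection{The spiral aperture}
We give to the index $1$ the type $j(1)=\inn$, to the index $N$ the type $j(N)=\out$, and to any other index $i$ the type $j(i)=i\bmod3$. In particular $j(2)=2$ and $j(N-1)=0$. The \emph{gates} are the points
\[
p_1=x_\inn,\qquad p_i=P_{j(i)}(i/N)\quad(2\le i\le N-2),\qquad p_{N-1}=x_\out .
\]
With $p_0=0$ and $p_N=3d_0$, let $\gamma_i$ be the arc of type $j(i)$ from $p_{i-1}$ to $p_i$. These arcs form a spiral with about $N/3$ turns.

\medskip
\noindent\textbf{The aperture.} For $1\le i<N$, let $Q_i$ be the square of side $N^{-4}$ centered at $p_i$, with two sides parallel to the tangent of $\{\bar G_{j(i)}=\bar G_{j(i+1)}\}$ at $p_i$. These squares are disjoint.

Remove from $\gamma_i$ a piece of length $N^{-4}/4$ at each end. On what remains, place $O(N^5)$ points, including the two ends, with consecutive points at distance at most $N^{-5}/10$. Let $T_i$ be the union of the axis-parallel squares of side $N^{-5}$ centered at these points, together with one axis-parallel square of side $\lambda_i\asymp N^{-3/2}$ centered at the middle of $\gamma_i$. The numbers $\lambda_i$ are fixed below. We set $X=\bigcup_iQ_i\cup\bigcup_iT_i$.

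\medskip
\noindent\textbf{The target.} We split each of the paraboloids $\bar G_0,\bar G_1,\bar G_2$ into nearby paraboloids, one for each arc. For $2\le l\le N-4$, let $\phi_l=\phi_{j(l),(l+1)/N}$. Suppose that $j(i)=j(l)$. The function $\phi_l$ is affine along $\gamma_i$ in the chart $\xi_{j(l)}$, so that Lemma~\ref{lem:coarse}(3) gives, on $\gamma_i$,
\[
\phi_l\le-c\,\frac{l+1-i}N\quad\text{if }i\le l,\qquad\phi_l\ge c\,\frac{i-l-2}N\quad\text{if }i\ge l+3 .
\]
Let $A_i$ be the sum of the $\phi_l$ with $l<i$ and $j(l)=j(i)$; thus $A_1=A_N=0$. For distinct $i,l$ of the same type, we obtain $A_i-A_l\ge c(i-l)^2/N$ on $\gamma_i$. The gradient of $A_i-A_l$ is $O(|i-l|)$. The inequality therefore remains true, with a smaller $c$, on $Q_{i-1}\cup T_i\cup Q_i$.

By \eqref{eq:variation}, there is a unique $(\dot y_i,\dot v_i)$ whose first-order effect on $\bar G_{j(i)}$ is $N^{-6}m_{j(i)}A_i$. It has size $O(N^{-5})$. Put $\bar\psi_i=1/w_{j(i)}+\dot v_i$, so that $\bar\psi_1=\alpha$.

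We choose the points $y_i$ one after the other, each within $N^{-8}$ of $\bar y_{j(i)}+\dot y_i$. We require $y_i$ to be at distance at least $N^{-11}$ from the lines through two earlier points, and from the lines through one earlier point that are orthogonal to a side of one of the squares. There are $O(N^2)$ such lines, so that a comparison of areas shows that this is possible. The pair $(X,Y)$ is then $N^{23}$-regular, and
\begin{equation}\label{eq:close}
\|y_{i+3}-y_i\|\le CN^{-6}\qquad(2\le i\le N-4).
\end{equation}

\medskip
\noindent\textbf{The Laguerre cells.} Suppose that $\|\psi-\bar\psi\|_\infty\le N^{-5}$. Then $G_i(\cdot,\psi_i)=\bar G_{j(i)}+O(N^{-5})$. By Lemma~\ref{lem:coarse}(2), $\bar G_{j(i)}$ exceeds the other coarse paraboloids by $cN^{-4}$ on $T_i$. With Lemma~\ref{lem:coarse}(1), this gives:
\begin{equation}\label{eq:types}
\begin{gathered}
\text{$T_i$ meets only cells of type $j(i)$,}\\
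\text{$Q_i$ meets only cells of types $j(i)$ and $j(i+1)$.}
\end{gathered}
\end{equation}
For distinct $i,l$ of the same type, \eqref{eq:variation} gives on $Q_{i-1}\cup T_i\cup Q_i$
\begin{equation}\label{eq:margin}
G_i(\cdot,\psi_i)-G_l(\cdot,\psi_l)\ge c\,(i-l)^2N^{-7}-C\big(|\psi_i-\bar\psi_i|+|\psi_l-\bar\psi_l|\big),
\end{equation}
where the errors $O(N^{-8})$ have been absorbed in the first term. Define $F_0=F_N=0$ and
\[
F_i(\psi)=\mu\big(\{x\in Q_i\mid G_i(x,\psi_i)\ge G_{i+1}(x,\psi_{i+1})\}\big)\qquad(1\le i<N).
\]
If $\|\psi-\bar\psi\|_\infty\le N^{-8}$, the right-hand side of \eqref{eq:margin} is positive. Then $T_i$ lies in the cell $i$, and $Q_i$ is shared between the cells $i$ and $i+1$. Hence, for constants $\beta_i$ independent of $\psi$,
\begin{equation}\label{eq:chain}
H_i(\psi)=\beta_i+F_i(\psi)-F_{i-1}(\psi).
\end{equation}

\medskip
\noindent\textbf{The initial error.} Let $\bar r\in\R^N$ be equal to $1/(2N)$ at $\lfloor N/20\rfloor+2$ indices in $[N/4,N/3]$. Let it be equal to $-1/(2N)$ at $\lfloor N/20\rfloor$ indices in $[2N/3,3N/4]$ and at the indices $1$ and $N$, and to $0$ elsewhere. Its sum is zero, and $\|\bar r\|_1\ge1/20+1/N$.

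The area of $X\cap\Lag_i(\bar\psi)$ is $\lambda_i^2+O(N^{-5})$. It depends continuously on $\lambda_i$, and not on the other $\lambda_l$. We choose $\lambda_i$ so that this area equals $N^{-2}(1/N+\bar r_i)$. Then $\rho=N^2$ on $X$, and $H(\bar\psi)-\nu=\bar r$.

\begin{lemma}\label{lem:gates}
On the set $\|\psi-\bar\psi\|_\infty\le N^{-5}$, each $F_i$ is a smooth function of $(\psi_i,\psi_{i+1})$, with second derivatives $O(N^{-2})$. Moreover:
\begin{enumerate}
\item $\D F_i(\psi)\Delta=b_i\Delta_{i+1}-a_i\Delta_i$, where $a_i,b_i\asymp N^{-2}$.
\item The vector $\pi$ defined by $b_i\pi_{i+1}=a_i\pi_i$ and $\pi_{\lfloor N/2\rfloor}=1$ satisfies
\[
\pi_i\asymp e^{NV(i/N)},\qquad\pi_5\le(1-c)\pi_2,\qquad\pi_{N-4}\le(1-c)\pi_{N-1}.
\]
\item At every point of this set, $\D^2F_1(\pi,\pi)\le-cN^{-2}\pi_1^2$ and $\D^2F_{N-1}(\pi,\pi)\ge cN^{-2}\pi_N^2$, whichever point of the set is used to define $\pi$.
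\end{enumerate}
\end{lemma}

\begin{proof}
Write $w=w_{j(i)}$, $w'=w_{j(i+1)}$ and $h=\bar G_{j(i)}(p_i)$. Let $\mathbf n$ be the unit vector such that $\nabla(\bar G_{j(i+1)}-\bar G_{j(i)})(p_i)=\omega\mathbf n$ with $\omega>0$; then $\omega\asymp1$. Near $(1/w,1/w')$, define $\zeta(v,v')$ close to $0$ by
\[
G(p_i+\zeta\mathbf n,\bar y_{j(i)},v)=G(p_i+\zeta\mathbf n,\bar y_{j(i+1)},v').
\]
By the implicit function theorem, $\Gamma_{i,i+1}(\psi)$ crosses $Q_i$ as a graph of height $O(N^{-5})$ over the line $p_i+\mathbf n^\perp$. Up to an additive constant, $N^2F_i$ is the mean height of this graph. The height is a smooth function of the abscissa and of $(y_i,\psi_i,y_{i+1},\psi_{i+1})$, with uniform bounds. Thus the first and second derivatives of $N^2F_i$ are within $O(N^{-4})$ of those of $\zeta$ at $(1/w,1/w')$.

By \eqref{eq:ident}, we get $N^2a_i=w(w-h)/\omega+O(N^{-4})$ and $N^2b_i=w'(w'-h)/\omega+O(N^{-4})$. This proves (1). It also gives $\log(\pi_{i+3}/\pi_i)=3V'(i/N)+O(1/N)$ for $2\le i\le N-4$. Summing these relations, and using $V'(0)<0<V'(1)$, we obtain (2).

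Up to a relative error $O(N^{-4})$, the vector $(\pi_i,\pi_{i+1})$ is proportional to
\[
\Big(\frac1{w(w-h)},\ \frac1{w'(w'-h)}\Big).
\]
In this direction the first derivative of $\zeta$ vanishes. Since $\partial_v^2G=w^3$, the second derivative is
\[
\frac1\omega\left(\frac w{(w-h)^2}-\frac{w'}{(w'-h)^2}\right).
\]
The function $w\mapsto w/(w-h)^2$ is strictly decreasing for $w>h>0$, so that this number has the sign of $w'-w$. For $i=1$ and $i=N-1$ it does not depend on $N$. As $w_\inn>w_2$ and $w_\out>w_0$, we obtain (3).
\end{proof}

\subsection{Size of a Newton step}
In this subsection we fix $\psi$ with $\|\psi-\bar\psi\|_\infty\le N^{-10}$, and we put $r=H(\psi)-\nu$. By \eqref{eq:chain} and Lemma~\ref{lem:gates},
\begin{equation}\label{eq:res}
\|r-\bar r\|_\infty\le CN^{-12}.
\end{equation}
We consider $\Delta\in\R^N$ and $\tau\in\R$ such that $\D H(\psi)\Delta=-\tau r$, and we write $\sigma=\|\Delta\|_\infty$.

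\begin{lemma}\label{lem:linear}
We have $|\tau|\le e^{-cN}\sigma$, and
\[
\Delta_i=\frac{\pi_i}{\pi_1}\Delta_1+O(e^{-cN}\sigma)\ \ \text{if }i\le\frac N2,\qquad
\Delta_i=\frac{\pi_i}{\pi_N}\Delta_N+O(e^{-cN}\sigma)\ \ \text{if }i\ge\frac N2.
\]
In particular, $\max(|\Delta_1|,|\Delta_N|)\ge c\sigma$, and $|\Delta_i|\le e^{-cN}\sigma$ for $N/8\le i\le7N/8$.
\end{lemma}

\begin{proof}
Let $J_i=r_1+\dots+r_i$. Summing the first $i$ equations gives $b_i\Delta_{i+1}-a_i\Delta_i=-\tau J_i$, that is
\begin{equation}\label{eq:rec}
\frac{\Delta_{i+1}}{\pi_{i+1}}-\frac{\Delta_i}{\pi_i}=-\frac{\tau J_i}{b_i\pi_{i+1}} .
\end{equation}
One has $|J_i|\le1$ for all $i$, and $J_i\ge1/50$ for $N/3\le i<2N/3$. Outside this range, $\pi_{i+1}\ge e^{cN}$ by Lemmas~\ref{lem:coarse}(4) and~\ref{lem:gates}(2). Therefore $\sum_iJ_i/(b_i\pi_{i+1})\ge1$, and the sum of all the relations \eqref{eq:rec} gives
\[
|\tau|\le\sigma/\pi_1+\sigma/\pi_N\le e^{-cN}\sigma .
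\]
For $l\le i\le N/2$ we have $\pi_i\le C\pi_l$. Summing \eqref{eq:rec} from $1$ to $i-1$ thus gives $|\Delta_i-\pi_i\Delta_1/\pi_1|\le CN^3|\tau|$. The case $i\ge N/2$ is symmetric. The last assertions follow from the strict monotonicity of $V$ on each half of $[0,1]$.
\end{proof}

\begin{proposition}\label{prop:step}
If $\psi'=\psi+\Delta$ belongs to $\Sp$ and $r'=H(\psi')-\nu$ satisfies $\|r'\|\le\|r\|$, then $\sigma\le e^{-cN}$.
\end{proposition}

\begin{proof}
\textbf{Step 1. A first bound on the step.} Suppose that $|\Delta_1|\ge c\sigma$. By Lemmas~\ref{lem:gates}(2) and~\ref{lem:linear}, $|\Delta_2-\Delta_5|\ge c\sigma$. On the other hand, Lemma~\ref{lem:lip}, applied to $\psi$ and $\psi'$, and \eqref{eq:close} give $|\Delta_2-\Delta_5|\le CN^{-6}$. If $|\Delta_N|\ge c\sigma$, we use the indices $N-1$ and $N-4$ instead. In both cases $\sigma\le CN^{-6}$. In particular, \eqref{eq:types}, \eqref{eq:margin} and Lemma~\ref{lem:gates} apply on the segment $[\psi,\psi']$.

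\medskip
\noindent\textbf{Step 2. The middle cells.} We claim that the right-hand side of \eqref{eq:margin} is positive at $\psi'$ when one of the two indices lies in $[N/5,4N/5]$. If the other index lies in $[N/8,7N/8]$, the negative term is $O(N^{-10})$ by Lemma~\ref{lem:linear}. If not, the positive term is at least $cN^{-5}$, and the negative term is $O(N^{-6})$. This proves the claim.

Let $N/4\le i\le3N/4$. By the claim and \eqref{eq:types}, the set $X\cap\Lag_i(\psi')$ contains $T_i$ and is contained in $Q_{i-1}\cup T_i\cup Q_i$. In the two squares, it competes only with the cells $i-1$ and $i+1$. Thus \eqref{eq:chain} holds for this index at $\psi'$, and Lemma~\ref{lem:linear} gives
\begin{equation}\label{eq:middle}
|r_i'-r_i|\le e^{-cN}\sigma\qquad(N/4\le i\le3N/4).
\end{equation}

\medskip
\noindent\textbf{Step 3. The end cells.} By \eqref{eq:types}, $X\cap\Lag_1(\psi')\subset T_1\cup Q_1$, so that $H_1(\psi')\le\beta_1+F_1(\psi')$. Similarly $H_N(\psi')\le\beta_N-F_{N-1}(\psi')$. We expand $F_1$ and $F_{N-1}$ at $\psi$ to second order. The first-order terms are bounded by $|\tau|$. The second-order terms are estimated with Lemmas~\ref{lem:gates}(3) and~\ref{lem:linear}. We obtain
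\begin{equation}\label{eq:ends}
r_i'-r_i\le-cN^{-2}\Delta_i^2+e^{-cN}\sigma\qquad(i=1,N).
\end{equation}

\medskip
\noindent\textbf{Step 4. Conclusion.} Let $S$ consist of $1$, $N$ and the indices in $[N/4,3N/4]$. By \eqref{eq:res}, $r_1$ and $r_N$ are at most $-1/(3N)$, and $|r_i|\le CN^{-12}$ for $i\notin S$. From \eqref{eq:middle} and \eqref{eq:ends},
\begin{equation}\label{eq:main}
\sum_{i\in S}\big((r_i')^2-r_i^2\big)\ge2\sum_{i\in S}r_i(r_i'-r_i)\ge cN^{-3}\sigma^2-e^{-cN}\sigma .
\end{equation}
Since $\|r'\|\le\|r\|$, the left-hand side is at most $\sum_{i\notin S}r_i^2\le CN^{-23}$. Hence $\sigma\le CN^{-10}$.

Now $\|\psi'-\bar\psi\|_\infty\le N^{-8}$, and \eqref{eq:chain} holds for all indices on $[\psi,\psi']$. Therefore $r_i'-r_i=-\tau r_i+O(N^{-2}\sigma^2)$ for all $i$. The left-hand side of \eqref{eq:main} is at most
\[
\sum_{i\notin S}\big(r_i^2-(r_i')^2\big)\le-2\sum_{i\notin S}r_i(r_i'-r_i)\le|\tau|+CN^{-13}\sigma^2 .
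\]
We conclude that $cN^{-3}\sigma^2\le e^{-cN}\sigma$, which proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Let $c_1$ be the constant of Proposition~\ref{prop:step}. As long as $\|\psi^k-\bar\psi\|_\infty\le N^{-10}$, the next step has size at most $e^{-c_1N}$. By induction, $\|\psi^k-\psi^0\|_\infty\le e^{-c_1N/2}$ for all $k\le e^{c_1N/2}$. The estimate \eqref{eq:res} applies to all these iterates. It gives the bounds on $H_i(\psi^0)$, as well as $\|H(\psi^k)-\nu\|_1\ge\|\bar r\|_1-CN^{-11}\ge1/20$.
\end{proof}

\subsection{Proof of the upper bound}
We follow the convergence proofs of \cite{KMT,GMT}, and we replace compactness by two estimates. The assumptions are those of Theorem~\ref{th:upper}, and the constants depend only on $\alpha$. By Lemma~\ref{lem:lip}, the points of $\Sad$ satisfy $|1/\psi_i-1/\alpha|\le8$. They are therefore at distance at least $c$ from the complement of $U=[\alpha/2,2\alpha]^N$.

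\begin{lemma}\label{lem:holder}
For $\psi,\psi'\in U$, one has $\|\D H(\psi)-\D H(\psi')\|\le K^C\|\psi-\psi'\|^{1/2}$.
\end{lemma}

\begin{proof}
Fix $i\ne j$. Let $f=G_i(\cdot,\psi_i)-G_j(\cdot,\psi_j)$, $\Gamma=\Gamma_{ij}(\psi)$ and $t=\|\psi-\psi'\|$. If $h=G(x,y,v)$ and $p=\nabla_xG(x,y,v)$, then $y=x+2hp/(1-\|p\|^2)$. Here $\|p\|\le1/2$ and $h\le1/\alpha$. It follows that $\|\nabla f\|\ge c\|y_i-y_j\|\ge c/K$ on $\Gamma$. Thus $\Gamma$ is the part in $\Omega$ of a line or of a circle of curvature at most $CK$. The same holds at $\psi'$, and the entries \eqref{eq:DH} are at most $K^C$.

We may therefore assume that $t$ is smaller than a fixed negative power of $K$. Near $X$, the curve $\Gamma_{ij}(\psi')$ is then a normal graph over $\Gamma$, with $\mathcal C^1$ norm at most $K^Ct$. We pull back to $\Gamma$ the integral \eqref{eq:DH} at $\psi'$. The two integrands differ by at most $K^Ct$, except where membership in $X\cap\Lag_i\cap\Lag_j$ changes. At such a point $|g|\le K^Ct$, where $g$ is either $G_i(\cdot,\psi_i)-G_l(\cdot,\psi_l)$ with $l\ne i,j$, or the signed distance to the line containing a side of one of the squares. There are at most $5K$ such functions. It remains to prove that for each of them, and all $s>0$,
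\begin{equation}\label{eq:sublevel}
\mathcal H^1(\{x\in\Gamma\mid|g(x)|\le s\})\le K^C\sqrt s .
\end{equation}

Modulo constants, we identify the function $\sca{a}{x}-b\|x\|^2/2$ with $(a,b)\in\R^3$. Then $G(\cdot,y,v)$ corresponds to $v(y,1)$. For any $\lambda\in\R$, the determinant of $(y_i,1)$, $(y_j,1)$ and $g-\lambda f$ does not depend on $\lambda$. In absolute value, it is $2\psi_l$ times the area of the triangle $y_iy_jy_l$ in the first case, and $|\sca{y_i-y_j}{e}|$ in the second case, where $e$ is the direction of the side. Hence $g-\lambda f$ has norm at least $c/K$ in $\R^3$.

Given $x_0\in\Gamma$, choose $\lambda$ so that $\nabla(g-\lambda f)(x_0)$ is tangent to $\Gamma$. Let primes denote derivatives with respect to arc length on $\Gamma$. Then $|g'(x_0)|$ is the norm of this gradient, and the Hessian of $g-\lambda f$ is $g''(x_0)$ times the identity. So $|g'|+|g''|\ge c/K$ everywhere on $\Gamma$. Since $|g''|+|g'''|\le K^C$, we can cut $\Gamma$ into $K^C$ arcs, on each of which either $|g'|\ge c/K$ or $|g''|\ge c/K$. This implies \eqref{eq:sublevel}.
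\end{proof}

\begin{lemma}\label{lem:inverse}
Let $\Lambda=7/5$. For $\psi\in\Sad$, one has $\|u(\psi)\|\le\Lambda^NK^C\|H(\psi)-\nu\|$.
\end{lemma}

\begin{proof}
Write $u=u(\psi)$, $r=H(\psi)-\nu$ and $m_{ij}=\partial H_i/\partial\psi_j$. By \eqref{eq:ident}, on $X$ the ratio of any two of the numbers $\partial_vG_i(x,\psi_i)$ is at most $(108^2+8^2)/92^2<\Lambda$. By \eqref{eq:DH}, $m_{ij}\le\Lambda m_{ji}$ for $i\ne j$.

\medskip
\noindent\textbf{Step 1. Cuts.} Let $S$ be a nonempty proper set of indices, let $Z=\bigcup_{i\in S}\Lag_i(\psi)$, and let $\ell$ be the length of $X\cap\partial Z$. In each square $Q$ of $X$, the relative isoperimetric inequality shows that $Q\cap Z$ or $Q\setminus Z$ has area at most $C\ell^2$. If $2C\ell^2<1/K$, the same alternative holds for two adjacent squares, hence for all the squares. Then $X\cap Z$ or $X\setminus Z$ has area at most $CK\ell^2$. Both have area at least $\delta/K$. In all cases $\ell\ge K^{-C}$, and \eqref{eq:DH} gives
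\[
\sum_{i\in S,\ j\notin S}m_{ji}\ge K^{-C}.
\]

\medskip
\noindent\textbf{Step 2. Level sets of $u$.} Let $t>t'\ge0$ be two consecutive values taken by $u$, and let $S=\{i\mid u_i\ge t\}$. Then
\[
\|r\|_1\ge-\sum_{i\in S}r_i=\sum_{i\in S,\ j\notin S}(m_{ji}u_i-m_{ij}u_j)\ge(t-\Lambda t')\sum_{i\in S,\ j\notin S}m_{ji}.
\]
Thus $t\le\Lambda t'+K^C\|r\|$. Starting from the value $u_1=0$, we get $\max_iu_i\le\Lambda^NK^C\|r\|$. The same argument applies to $-u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $\psi\in\Sad$, $u=u(\psi)$ and $r=H(\psi)-\nu$, so that $\|r\|\le2$. Let $0<\tau\le\Lambda^{-3N}K^{-C_1}$, with $C_1$ large. By Lemma~\ref{lem:inverse}, $\psi-\tau u\in U$. By Lemmas~\ref{lem:holder} and~\ref{lem:inverse},
\[
\|H(\psi-\tau u)-\nu-(1-\tau)r\|\le K^C\Lambda^{3N/2}\tau^{3/2}\|r\|\le\tfrac12\delta\tau\|r\| .
\]
Hence $\|H(\psi-\tau u)-\nu\|\le(1-\tau/2)\|r\|$, and $H_i(\psi-\tau u)\ge(1-\tau)\delta+2\tau\delta-\tau\delta=\delta$. Every such $\tau$ passes the test of the algorithm. Since $\Lambda^3<3$, all the step sizes are at least $3^{-N}K^{-C}$.
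\end{proof}

\begin{remark}[Comparison with optimal transport]\label{rem:OT}
Take $G(x,y,v)=\sca{x}{y}-v$, which corresponds to quadratic optimal transport. Lemma~\ref{lem:holder} then holds on $\R^N$, because the curves $\Gamma$ are straight, $\|\nabla f\|\ge1/K$, and $|g'|\ge c/K$. Lemma~\ref{lem:inverse} holds with $\Lambda=1$, because $\D H$ is symmetric. The proof above gives $\tau^*=K^{-C}$. For the measures of Theorem~\ref{th:lower} and $\delta=1/(3N)$, the algorithm therefore solves the optimal transport problem in $N^C\log(2/\epsilon)$ iterations from any admissible point. The thinness of the aperture alone does not cause the exponential behavior.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AG} F. Abedin and C. E. Guti\'errez, \emph{An iterative method for generated Jacobian equations}, Calc. Var. Partial Differential Equations 56 (2017).

\bibitem{AO} U. Ascher and M. R. Osborne, \emph{A note on solving nonlinear equations and the natural criterion function}, J. Optim. Theory Appl. 55 (1987).

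\bibitem{CGT} C. Cartis, N. I. M. Gould and Ph. L. Toint, \emph{Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization}, arXiv:1709.07180.

\bibitem{Deu} P. Deuflhard, \emph{A modified Newton method for the solution of ill-conditioned systems of nonlinear equations with application to multiple shooting}, Numer. Math. 22 (1974), 289--315.

\bibitem{EKL} J. Esparza, S. Kiefer and M. Luttenberger, \emph{Computing the least fixed point of positive polynomial systems}, SIAM J. Comput. 39 (2010).

\bibitem{GMT} A. Gallou\"et, Q. M\'erigot and B. Thibert, \emph{A damped Newton algorithm for generated Jacobian equations}, arXiv:2101.08080.

\bibitem{GK} N. Guillen and J. Kitagawa, \emph{Pointwise estimates and regularity in geometric optics and other generated Jacobian equations}, Comm. Pure Appl. Math. 70 (2017).

\bibitem{GM} C. E. Guti\'errez and H. Mawi, \emph{On the numerical solution of the near field refractor problem}, arXiv:1904.10811.

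\bibitem{KMT} J. Kitagawa, Q. M\'erigot and B. Thibert, \emph{Convergence of a Newton algorithm for semi-discrete optimal transport}, J. Eur. Math. Soc. 21 (2019); arXiv:1603.05579.

\bibitem{KW} M. Klimm and P. Warode, \emph{Parametric computation of minimum-cost flows with piecewise quadratic costs}, Math. Oper. Res. 47 (2022).

\bibitem{OP} V. I. Oliker and L. D. Prussner, \emph{On the numerical solution of the equation $z_{xx}z_{yy}-z_{xy}^2=f$ and its discretizations, I}, Numer. Math. 54 (1989).

\bibitem{Pow} M. J. D. Powell, \emph{A hybrid method for nonlinear equations}, in Numerical Methods for Nonlinear Algebraic Equations (P. Rabinowitz, ed.), 1970.

\bibitem{Tru} N. S. Trudinger, \emph{On the local theory of prescribed Jacobian equations}, Discrete Contin. Dyn. Syst. 34 (2014), 1663--1681.

\bibitem{Zad} N. Zadeh, \emph{A bad network problem for the simplex method and other minimum cost flow algorithms}, Math. Programming 5 (1973).

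\bibitem{ZZ} H. Zhang and Y. Zhang, \emph{Flux-matched Poisson iteration for generated Jacobian equations: local convergence and spectral Galerkin approximation}, arXiv:2611.06153.

\end{thebibliography}

\end{document}
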